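\documentclass[reqno,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Cycles in adversarial learning with arbitrary regularizers}
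\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Continuous-time regularized learning is known to be Poincar\'e recurrent in zero-sum games with an interior equilibrium, and more generally in harmonic games, under convexity and regularity assumptions on the regularizers.
We remove these assumptions.
Recurrence holds for arbitrary lower semicontinuous regularizers, which may be nonsmooth, nonconvex or identically zero, and for every way of breaking ties.
The main step is to show that, in every finite game, the resulting differential inclusion has a unique solution from almost every initial score and preserves volume.
In zero-sum polymatrix games with an interior equilibrium and convex regularizers, we also show that the scores are recurrent almost everywhere on each nonminimal level set of the conserved quantities.
Finally, we treat zero-sum polymatrix games with no interior equilibrium.
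\end{abstract}

\maketitle

\section{Introduction}

Many of the penalties used in optimization and machine learning are neither smooth nor strictly convex.
Sparsity is induced by $\ell^1$ terms and cardinality constraints, implementations confine probabilities to a grid, and fictitious play uses no penalty at all.
Each of these choices defines an instance of ``Follow the Regularized Leader'' (FoReL) and, in continuous time, each has bounded cumulative regret.
Our understanding of the \emph{trajectories} of FoReL covers a much narrower class.

Building on the analysis of the replicator dynamics by Piliouras and Shamma \cite{PS}, Mertikopoulos, Papadimitriou and Piliouras \cite{MPP} showed that almost every trajectory of FoReL is recurrent in zero-sum (polymatrix) games with an interior equilibrium.
Their regularizers are continuous, strictly convex, and smooth on each face of the simplex.
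Recurrence was later established for the replicator dynamics in networks with self-play \cite{BP,SFSPR} and in uniform harmonic games \cite{LMP}, and for regularized learning in quantum zero-sum games \cite{LMB}.
The most general result we know for finite games is due to Legacci et al.\ \cite{LMPPP}, who cover all harmonic games and all \emph{strongly convex} regularizers.

These proofs apply Poincar\'e's theorem to a volume-preserving flow, so they need a flow to begin with.
Strong convexity provides one by making the vector field Lipschitz.
Without it, the field may fail to be Lipschitz even under the hypotheses of \cite{MPP}, and in general it is discontinuous and set-valued.
Solutions can then branch, and a player's way of breaking ties can destroy recurrence (Example~\ref{ex:branch}).
Positive results exist for fictitious play in finite games, where the field is piecewise constant.
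Van Strien \cite{vS} obtained a continuous Hamiltonian flow for generic two-player zero-sum games, Swenson et al.\ \cite{SMK} proved almost-everywhere uniqueness in generic potential games, and volume conservation in payoff space is used in \cite{BiP}.
For a general penalty, however, the discontinuities can be dense, and the derivative of the field can have a Cantor part.
This leaves a basic question:
\begin{quote}
\centering\itshape
Do the cycles of adversarial learning depend on the regularity of the regularizer?
\end{quote}

\subsection*{Our results}
They do not.
Our main result (Theorem~\ref{thm:main}) is that FoReL is Poincar\'e recurrent in every harmonic game, for \emph{every} lower semicontinuous regularizer and \emph{every} tie-breaking rule.
Lower semicontinuity serves only to make the regularized leader exist.
Strategy sets may be arbitrary compact convex sets, and zero-sum self-play is allowed.
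In particular, the theorem contains Theorems~4.2 and~4.4 of \cite{MPP} and Theorem~2 of \cite{LMPPP}.
Three further results accompany it.
\begin{itemize}
\item In all the games we consider, harmonic or not, FoReL has a unique solution from almost every initial score and preserves volume (Theorem~\ref{thm:flow}).
Almost every trajectory is either recurrent or tends to the boundary (Proposition~\ref{prop:dichotomy}).
\item In zero-sum polymatrix games with an interior equilibrium and convex regularizers, the nonrecurrent scores are negligible within \emph{each} nonminimal level set of the conserved quantities (Theorem~\ref{thm:level}).
\item Zero-sum polymatrix games with no interior equilibrium were left open in \cite{MPP}.
We show that, under finite regularizers, actions used by no equilibrium are played for a finite total time.
If the equilibrium is unique and the regularizers are Lipschitz, almost every trajectory becomes recurrent after a finite transient (Theorem~\ref{thm:boundary}).
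\end{itemize}

The technical difficulty is uniqueness.
The field of FoReL has bounded variation and zero divergence, so Ambrosio's theory \cite{Amb} supplies one measure-preserving \emph{selection} of trajectories.
It does not say that the players follow this selection.
Indeed, Bru\'e, Colombo and De Lellis \cite{BCD} constructed time-dependent, divergence-free Sobolev fields whose trajectories branch from a set of positive measure.

We therefore compare an arbitrary solution with a smooth incompressible flow, using three known ideas.
The first is the logarithmic estimate of Crippa and De Lellis \cite{CDL}.
The second, which Caravenna and Crippa \cite{CC} credit to Jabin, is that a Lipschitz bound whose constant depends on only \emph{one} of the two points yields uniqueness of individual trajectories.
The third is to stretch the norm along the direction given by Alberti's rank-one theorem \cite{Alb}; such anisotropic arguments go back to \cite{Bou,Amb}, and our version is closest to that of Nguyen \cite{Ngu}.
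Our observation is that convex duality lets the last two ideas work together.
Whatever the regularizer, its conjugate is convex, and subgradients of convex functions obey a one-point bound that is \emph{affinely invariant}.
The norm can thus be stretched by any factor at no cost in the constants.
Since a player's own move does not feed back into their incentive to make that move, stretching by a factor $\Lambda$ reduces the effect of the singularities by a factor of order $\Lambda$.

\section{Game-theoretic preliminaries}

\subsection{Games and payoff fields}
In a finite game, each player $i\in\{1,\dots,N\}$ has a finite action set $\A_i$, a set of mixed strategies $\X_i=\Delta(\A_i)$, and a multilinear payoff function $u_i$ on $\X=\prod_i\X_i$.
The \emph{payoff field} $v=(v_i)_i$ is given by $v_{i\alpha}(x)=u_i(\alpha;x_{-i})$.
A profile $p$ is a \emph{Nash equilibrium} if $\ip{v(p)}{x-p}\le0$ for all $x\in\X$.

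We use very little of this structure.
By a \emph{game} we mean nonempty compact convex subsets $\X_i$ of Euclidean spaces $Y_i$, together with polynomial maps $v_i\colon\prod_jY_j\to Y_i$ such that
\begin{equation}\label{eq:neutral}
\ip{v_i(x_i';x_{-i})-v_i(x)}{x_i'-x_i}=0
\qquad\text{for all }x\in\X,\ x_i'\in\X_i.
\end{equation}
This holds whenever $v_i$ does not depend on $x_i$, as in finite and quantum games.
It still holds if we add a zero-sum self-play term $A_{ii}x_i$ with $A_{ii}$ skew-symmetric.

\subsection{Zero-sum polymatrix games and harmonic games}
A finite game is a \emph{constant-sum polymatrix game} if $v_i(x)=\sum_{j\ne i}A_{ij}x_j$ and $\sum_iu_i$ equals a constant $\bar u$ on $\X$.
This includes two-player zero-sum games and the pairwise constant-sum networks of \cite{MPP}.
Write $v(x)=Ax$.
The quadratic form $\ip{Ax}{x}$ is constant along every segment in $\X$, so
\begin{equation}\label{eq:skew}
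\ip{A(x-x')}{x-x'}=0\qquad\text{for all }x,x'\in\X.
\end{equation}

A game is \emph{harmonic} if there are weights $m_i>0$ and a point $p$ in the relative interior of $\X$ such that
\begin{equation}\label{eq:harmonic}
\sum\nolimits_i m_i\ip{v_i(x)}{x_i-p_i}=0\qquad\text{for all }x\in\X.
\end{equation}
For finite games, multilinearity shows that this is the definition used in \cite{LMPPP}, with harmonic measure $(m_ip_{i\alpha})$; the notion originates in \cite{CMOP}.
By \eqref{eq:skew}, a constant-sum polymatrix game with an interior equilibrium $p$ is harmonic with $m_i=1$.

\section{Learning with arbitrary regularizers}

\begin{definition}
A \emph{regularizer} for player $i$ is a lower semicontinuous function $h_i\colon\X_i\to\R\cup\{+\infty\}$ whose domain $\dom h_i=\{h_i<\infty\}$ has closed convex hull $\X_i$.
\end{definition}

The condition on the domain says that the regularizer does not confine the player to a smaller closed convex set, which would change the game.
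It is automatic if $h_i$ is finite at the pure strategies.
Appendix~\ref{app:examples} gives examples.
Define
\[
h_i^*(y_i)=\max_{x_i\in\X_i}\{\ip{y_i}{x_i}-h_i(x_i)\},
\qquad
Q_i(y_i)=\argmax_{x_i\in\X_i}\{\ip{y_i}{x_i}-h_i(x_i)\},
\]
and let $Q=\prod_iQ_i$.
The function $h_i^*$ is finite and convex, and $\varnothing\ne Q_i(y_i)\subseteq\partial h_i^*(y_i)\subseteq\X_i$.
The last inclusion follows from $h_i^*(y_i+w)\le h_i^*(y_i)+\max_{x_i\in\X_i}\ip{w}{x_i}$.

A \emph{solution} of the learning dynamics is a pair $(y,x)$, with $x$ Lebesgue measurable, such that
\begin{equation}\label{eq:FRL}\tag{FoReL}
y(t)=y(0)+\int_0^tv(x(s))\,ds,\qquad x(t)\in Q(y(t))\qquad\text{for all }t\ge0.
\end{equation}
Ties may be broken in any way, depending on time and on the history of play.
Replacing $u_i$ by $a_iu_i+b_i$ with $a_i>0$ has the same effect on play as dividing $h_i$ and $y_i(0)$ by $a_i$.
Our results therefore extend to positive affine transformations of the payoffs.

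The usual regret bound \cite{KM,MPP} survives in this generality.
By Lemma~\ref{lem:chain}, every solution satisfies
\begin{equation}\label{eq:chain}
\tfrac{d}{dt}h_i^*(y_i(t))=\ip{v_i(x(t))}{x_i(t)}\qquad\text{for a.e.\ }t.
\end{equation}
If $y_i(0)=0$, integration gives $\int_0^t\ip{v_i(x(s))}{q_i-x_i(s)}\,ds\le h_i(q_i)-\min h_i$ for all $q_i\in\X_i$.

As in \cite{MPP}, we discard the part of the score that does not affect play.
Let $E_i=\operatorname{span}(\X_i-\X_i)$ and $E=\bigoplus_iE_i$, assume $d=\dim E\ge1$, and let $\Pi$ be the orthogonal projection onto $E$.
Then $Q(y)$ depends only on the \emph{reduced score} $z=\Pi y$, which in a finite game records the score differences.
We identify $\X$ with its translate $\Pi\X$, a convex body in $E$.
Under this identification, $\Pi v$ becomes a polynomial map $V\colon E\to E$, and \eqref{eq:FRL} becomes
\begin{equation}\label{eq:reduced}
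\dot z=V(x),\qquad x\in Q(z)\subseteq\partial H(z)\subseteq\X,
\end{equation}
where $H(z)=\sum_iH_i(z_i)$ and $H_i=h_i^*|_{E_i}$.
A polynomial that vanishes on an open set vanishes identically, so \eqref{eq:neutral} gives
\begin{equation}\label{eq:N}
\ip{V(x+\xi)-V(x)}{\xi}=0\qquad\text{for all }x\in E\text{ and }\xi\in E_1\cup\dots\cup E_N.
\end{equation}
Fix $b\ge1$ with $|V|\le b$ on $\X$.
We write $\vol$ for Lebesgue measure on $E$ and $B(z,r)$ for closed balls.

\begin{theorem}\label{thm:flow}
For every game and every choice of regularizers, the following hold.
\begin{enumerate}
\item[(a)] For almost every $z_0\in E$, the dynamics \eqref{eq:reduced} have a solution starting at $z_0$.
All such solutions have the same score trajectory $z(t)=\Phi_t(z_0)$, and $x(t)=\nabla H(z(t))$ for $t=0$ and for almost every $t$.
\item[(b)] The map $\Phi$ is jointly measurable, and $\vol(\Phi_t^{-1}U)=\vol(U)$ for every Borel set $U$ and every $t\ge0$.
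\item[(c)] Consider the algorithm $z_{n+1}=z_n+\gamma V(x_n)$, $x_n\in Q(z_n)$, and fix $R,T>0$ and $\theta\in(0,1)$.
The set of $z_0\in B(0,R)$ from which some run satisfies $\max_{n\gamma\le T}|z_n-\Phi_{n\gamma}(z_0)|>\gamma^\theta$ has outer measure tending to $0$ as $\gamma\to0$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:proofs}.
Part~(b) extends the volume preservation results of \cite{MPP,FVLMP}.
Part~(c) shows that $\Phi$ describes the small-step behavior of the actual algorithm, however it breaks ties.

\section{Recurrence without regularity}

Since solutions may branch, we require recurrence of all of them.

\begin{definition}
A score $z_0\in E$ is \emph{recurrent} if \eqref{eq:reduced} has a solution starting at $z_0$ and, for every such solution, there are times $t_n\uparrow\infty$ with $z(t_n)\to z_0$ and $x(t_n)\to x(0)$.
\end{definition}

\subsection{Harmonic games and zero-sum games with an interior equilibrium}

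\begin{theorem}\label{thm:main}
In every harmonic game, and for every choice of regularizers, Lebesgue almost every initial score is recurrent.
In particular, this holds in every constant-sum polymatrix game with an interior Nash equilibrium.
\end{theorem}

Once Theorem~\ref{thm:flow} is available, the argument follows the plan of \cite{MPP,LMPPP}:
\begin{enumerate}
\item Volume preservation forces almost every score to be recurrent or to escape to infinity.
\item In a harmonic game, a coercive constant of motion prevents escape.
\end{enumerate}
The first step is valid in every game.
It is a form of the classical recurrence theorems of Hopf and Maharam (see \cite{Aar}), and we give the short proof.

\begin{proposition}\label{prop:dichotomy}
For every game, every choice of regularizers and almost every $z_0$, either $z_0$ is recurrent, or $|z(t)|\to\infty$ and $\dist(x(t),\partial\X)\to0$.
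\end{proposition}

\begin{proof}
Let $\Psi=\Phi_1$, extended to a Borel map on $E$.
Since $\Psi$ preserves volume, for almost every $z_0$ all the points $\Psi^nz_0$ satisfy Theorem~\ref{thm:flow}(a), and then $\Phi_n(z_0)=\Psi^nz_0$.
We consider only such $z_0$.

Let $U$ belong to a fixed countable base of open sets, and put
\[
U'=\{z\in U:\Psi^nz\notin U\text{ for all }n\ge1\}.
\]
The sets $\Psi^{-k}U'$, $k\ge0$, are pairwise disjoint.
Hence, for every ball $B$ and every $k$,
\[
\sum_{n=0}^k\vol(U'\cap\Psi^{-n}B)
=\sum_{n=0}^k\vol(\Psi^{-(k-n)}U'\cap\Psi^{-k}B)\le\vol(B).
\]
By the Borel--Cantelli lemma, $|\Psi^nz_0|\to\infty$ for almost every $z_0\in U'$.
As $|\dot z|\le b$, this gives $|z(t)|\to\infty$.
Moreover, $x(t)\in\partial H(z(t))$ implies $H(z(t))-\ip{z(t)}{x(t)}\le H(0)$.
By Lemma~\ref{lem:coercive}, $x(t)$ therefore eventually stays outside any given compact subset of the interior of $\X$.

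Suppose instead that $z_0$ lies in none of the sets $U'$.
Then every neighborhood of $z_0$ contains some $\Psi^nz_0$ with $n\ge1$.
Either $z_0$ is periodic under $\Psi$, or these return times diverge as the neighborhood shrinks.
In both cases $z(t_n)\to z_0$ for some $t_n\uparrow\infty$.
Since $\partial H$ is upper semicontinuous and $\partial H(z_0)=\{x(0)\}$, we also have $x(t_n)\to x(0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
With $m_i$ and $p$ as in \eqref{eq:harmonic}, consider the coupling of \cite{MPP,LMPPP},
\begin{equation}\label{eq:G}
G(z)=\sum\nolimits_im_i\,[H_i(z_i)-\ip{z_i}{p_i}].
\end{equation}
Along any solution, Lemma~\ref{lem:chain} gives $\frac{d}{dt}G(z(t))=\sum_im_i\ip{V_i(x)}{x_i-p_i}=0$ for almost every $t$, so $G$ is constant.
By Lemma~\ref{lem:coercive}, applied to each player, $G(z)\to\infty$ as $|z|\to\infty$.
Every solution is thus bounded, and Proposition~\ref{prop:dichotomy} concludes the proof.
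\end{proof}

\begin{remark*}
As in the proofs of \cite{MPP,LMPPP}, ``almost every'' refers to initial scores.
For strongly convex regularizers, $Q$ is Lipschitz and maps null sets to null sets, so the conclusion also holds for almost every initial strategy.
\end{remark*}

The exceptional set cannot be removed from Theorem~\ref{thm:flow}(a) or Theorem~\ref{thm:main}.

\begin{example}\label{ex:branch}
Take Matching Pennies in the form $\X_i=[-1,1]$, $v(x)=(x_2,-x_1)$, and let $h_i(x_i)=|x_i|$.
Then $Q_i(z_i)=\{0\}$ for $|z_i|<1$ and $Q_i(1)=[0,1]$.
Start at $(1,a)$ with $|a|<1$ and choose any $\tau\in[0,1+a)$.
Playing $(1,0)$ before time $\tau$ and $(0,0)$ afterwards gives the solution $z(t)=(1,a-\min\{t,\tau\})$.
These solutions are distinct, and none with $\tau>0$ is recurrent.
\end{example}

\subsection{Recurrence on every level set}
Consider a constant-sum polymatrix game with an interior equilibrium $p$.
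Then $V(x)=J(x-p)$, where $J=\Pi A|_E$ is skew-symmetric by \eqref{eq:skew}.
Assume $J\ne0$, since otherwise nothing moves.
Every solution stays in one \emph{leaf}, that is, one translate $\mathcal L$ of $\mathcal R=\operatorname{im}J$.
It also stays in one level set of $G$, taken with $m_i=1$.
For $c>\min_{\mathcal L}G$, the invariant set
\[
\Sigma=\{z\in\mathcal L:G(z)=c\}
\]
is the boundary of a convex body in $\mathcal L$.
It is Lebesgue null, so Theorem~\ref{thm:main} does not directly say anything about it.

\begin{theorem}\label{thm:level}
In this setting, suppose that the regularizers are convex.
For every leaf $\mathcal L$, every $c>\min_{\mathcal L}G$, and almost every $z_0\in\Sigma$ with respect to surface measure, every solution starting at $z_0$ satisfies $z(t_n)\to z_0$ for some $t_n\uparrow\infty$.
If the regularizers are strictly convex, then also $x(t_n)\to x(0)$.
\end{theorem}

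For smooth $H$, this follows from the Hamiltonian structure of the dynamics \cite{Hof,BaP}.
In general, $H$ may be nondifferentiable at every point of $\Sigma$.
We use the classical device of replacing a Hamiltonian by a homogeneous one with the same level set \cite{Rab}.
This produces an auxiliary game with self-play, a general convex strategy set and no regularization, all of which Theorem~\ref{thm:main} allows.

\begin{proof}
Choose $o\in\mathcal L$ with $G(o)<c$.
The set $C=\{w\in\mathcal R:G(o+w)\le c\}$ and its polar $C^\circ\subseteq\mathcal R$ are convex bodies with $0$ in their interiors, and $\partial C=\Sigma-o$.

Let $z\in\Sigma$ and $x\in\partial H(z)$.
Let $\nu$ be the orthogonal projection of $x-p$ onto $\mathcal R$, and put $\lambda=\ip{\nu}{z-o}$.
The subgradient inequality reads
\[
G(o+w)\ge c+\ip{\nu}{w}-\lambda\qquad(w\in\mathcal R).
\]
Taking $w=0$ gives $\lambda\ge c-G(o)>0$, and $\lambda$ is bounded above by compactness.
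Taking $w\in C$ gives $\nu/\lambda\in C^\circ$.
Since $\ip{\nu/\lambda}{z-o}=1$, the point $\nu/\lambda$ maximizes $\ip{z-o}{\cdot}$ over $C^\circ$.
Finally, $J(x-p)=J\nu$ because $\ker J=\mathcal R^\perp$.

Given a solution in $\Sigma$, make the bi-Lipschitz change of time $s=\int_0^t\lambda$.
Then $w=z-o$ and $q=\nu/\lambda$ satisfy
\begin{equation}\label{eq:polar}
\frac{dw}{ds}=Jq,\qquad q\in\argmax_{q'\in C^\circ}\ip{w}{q'}.
\end{equation}
These are the dynamics \eqref{eq:reduced} for a single player with strategy set $C^\circ$, payoff field $q\mapsto Jq$ and regularizer $0$.
This game satisfies \eqref{eq:neutral}, and it satisfies \eqref{eq:harmonic} with center $0$.
By Theorem~\ref{thm:main}, its nonrecurrent scores form a null subset of $\mathcal R$.

This subset is a cone: if $(w(s),q(s))$ solves \eqref{eq:polar}, so does $(aw(s/a),q(s/a))$ for every $a>0$.
A null cone meets the unit sphere in a set of surface measure zero, and the radial projection of the sphere onto $\partial C$ is Lipschitz.
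Hence almost every point of $\partial C$ is recurrent for \eqref{eq:polar}.
Undoing the time change proves the first claim.
The second follows because $Q$ is single-valued and continuous for strictly convex regularizers.
\end{proof}

\subsection{Polymatrix games with no interior equilibrium}
Following \cite{MPP}, call an action \emph{essential} if some Nash equilibrium gives it positive probability.

\begin{theorem}\label{thm:boundary}
Consider a constant-sum polymatrix game with real-valued regularizers.
\begin{enumerate}
\item[(a)] Every solution satisfies $\int_0^\infty x_{i\beta}(t)\,dt<\infty$ for every nonessential action $\beta\in\A_i$.
If the regularizers are continuous and strictly convex, then also $x_{i\beta}(t)\to0$.
\item[(b)] Suppose that the equilibrium $p$ is unique and that the regularizers are Lipschitz, convex or not.
Then every solution has a finite time $\tau$ after which $x(t)$ stays in the face spanned by $\supp p$.
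For almost every initial score and almost every $s\ge\tau$, there are $t_n\uparrow\infty$ with $x(t_n)\to x(s)$.
\end{enumerate}
\end{theorem}

Part~(a) extends to networks the convergence to the essential face in \cite[Theorem~4.3]{MPP}, by the same Lyapunov argument.
Part~(b) proves, under its hypotheses, the cycling within that face which is described heuristically there.
It applies, for instance, to Euclidean regularization and to fictitious play.
The proof is in Appendix~\ref{app:proofs}.

\section{Conclusions}

In continuous time, no choice of regularizer or tie-breaking rule lets FoReL avoid recurrence in a harmonic game, except from a null set of scores.
The convexity of the conjugate, which every regularizer provides, is all the regularity that is needed.
Our discrete-time statement concerns bounded horizons only.
We also leave open whether Theorem~\ref{thm:level} has an analogue in all harmonic games, and whether Theorem~\ref{thm:boundary}(b) holds without uniqueness of the equilibrium.

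\appendix

\section{Examples of regularizers}\label{app:examples}

\begin{example}[Fictitious play]
If $h_i=0$, then $Q_i$ is the best-response correspondence.
In a polymatrix game, $y(t)=y(0)+t\,v(\bar x(t))$, where $\bar x(t)$ is the time average of play.
Thus \eqref{eq:FRL} is continuous-time fictitious play with initial scores $y(0)$.
Our results need no genericity assumption on the payoffs.
\end{example}

\begin{example}[Sparse and quantized strategies]
The penalties $\|x_i-x_i^0\|_1$ and $|\supp x_i|$ are regularizers on the simplex.
So are the $\{0,+\infty\}$-valued indicators of the strategies with at most $k$ actions and of the grid $\X_i\cap k^{-1}\mathbb Z^{\A_i}$.
The entropy, or any other continuous function, may be added to each of these.
\end{example}

\begin{example}[Perturbed leaders]
Let $\zeta$ be any integrable random vector and set $f(y)=\mathbb E\max_\alpha(y_\alpha+\zeta_\alpha)$.
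Since $f(y)-\max_\alpha y_\alpha$ is bounded, $f^*$ is a bounded convex regularizer on the simplex, and its choice map is $\partial f$.
The law of the maximizing action lies in $\partial f(y)$ under any tie-breaking rule.
This representation is well known for smooth noise \cite{HS}.
Here $\zeta$ may have a dense set of atoms or a Cantor distribution.
\end{example}

\begin{example}[Degenerate curvature]
The regularizer $x^4/4$ on $[-1,1]$ meets the standing assumptions of \cite{MPP}.
Its choice map is $y^{1/3}$ near $0$, so the classical uniqueness and Liouville theorems do not apply.
Theorem~\ref{thm:flow} supplies both steps.
\end{example}

\section{Tools from analysis}\label{app:tools}

We use the following published results.

\subsection*{Convex functions \cite{Roc,EG}}
A convex function $H\colon E\to\R$ is differentiable almost everywhere.
Its subdifferential is upper semicontinuous with nonempty compact convex values, and it equals $\{\nabla H\}$ at points of differentiability.
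The gradient $\nabla H$ has locally bounded variation, and $D^2H$ is a Radon measure with values in the symmetric positive semidefinite matrices.
We write
\[
D^2H=S\mu,\qquad\mu=\tr D^2H,
\]
where $S$ is a Borel field of positive semidefinite matrices of trace one.
For a Radon measure $\nu\ge0$, we denote by $\nu^s$ its singular part with respect to $\vol$.

\subsection*{Alberti's rank-one theorem \cite{Alb}}
If a vector-valued function $f$ has locally bounded variation, the density of $D^sf$ with respect to $|D^sf|$ has rank one $|D^sf|$-almost everywhere.
For $f=\nabla H$, this says that $S(z)=\xi\xi^\top$ for some unit vector $\xi$, for $\mu^s$-almost every $z$.

\subsection*{The maximal inequality \cite{Ste}}
For a finite measure $\sigma\ge0$ on $E$, let $M\sigma(z)=\sup_{r>0}\sigma(B(z,r))/\vol(B(z,r))$.
Then $\vol\{M\sigma>\lambda\}\le5^d\sigma(E)/\lambda$ for all $\lambda>0$.

\subsection*{Differential inclusions \cite{AC}}
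If a correspondence $F$ on $E$ is bounded and upper semicontinuous with nonempty compact convex values, then $\dot z\in F(z)$ has a Lipschitz solution on $[0,\infty)$ from every initial point.

\section{Technical proofs}\label{app:proofs}

We begin with two estimates whose constants do not depend on the choice of Euclidean norm.
For a symmetric positive definite matrix $W$, a Radon measure $\nu\ge0$ and $\delta\in(0,1)$, let
\[
B_W(z,r)=\{z':|W(z'-z)|\le r\},
\qquad
M_{W,\delta}\nu(z)=\sup_{\delta\le r\le1}\frac{\nu(B_W(z,r))}{\vol(B_W(z,r))}.
\]
Also let $\mu_W=\tr(W^{-2}S)\,\mu$.
The first lemma is the affine form of a standard interior estimate for convex functions (compare \cite[Section~6.3]{EG}).

\begin{lemma}\label{lem:osc}
For all $z\in E$, $r>0$ and $x,x'\in\conv\partial H(B_W(z,r))$,
\[
|W^{-1}(x'-x)|\le2^{d+4}\,r\,\frac{\mu_W(B_W(z,4r))}{\vol(B_W(z,4r))}.
\]
\end{lemma}

\begin{proof}
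Replace $H$ by $w\mapsto H(z+W^{-1}w)$.
This multiplies subgradients by $W^{-1}$, and the average of the new Laplacian over $B(0,4r)$ is the ratio in the statement.
We may therefore assume $W=I$ and $z=0$.
Write $B_r=B(0,r)$.

Fix $x_0\in\partial H(0)$ and let $f(w)=H(w)-H(0)-\ip{x_0}{w}\ge0$.
Convexity and $f(0)=0$ give $f(w)\le\ip{w}{\nabla f(w)}$ almost everywhere.
Test the identity $\Delta f=\mu$ against $\psi(w)=\frac12(16r^2-|w|^2)_+$.
This is justified by mollifying $\psi$, which is Lipschitz and compactly supported.
We obtain
\[
\int_{B_{4r}}f\le\int_{B_{4r}}\ip{w}{\nabla f(w)}\,dw=\int\psi\,d\mu\le8r^2\mu(B_{4r}).
\]
For $w\in B_{2r}$, Jensen's inequality on $B(w,2r)\subseteq B_{4r}$ now yields
\[
f(w)\le2^{d+3}r^2\,\mu(B_{4r})/\vol(B_{4r}).
\]
If $x\in\partial H(w)$ with $w\in B_r$, and $e$ is a unit vector, then $r\ip{x-x_0}{e}\le f(w+re)-f(w)\le f(w+re)$.
Hence $\partial H(B_r)$ lies in the ball of radius $2^{d+3}r\,\mu(B_{4r})/\vol(B_{4r})$ about $x_0$, and so does its convex hull.
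\end{proof}

The second lemma is a variant of \cite[Lemma~1]{Ngu}.

\begin{lemma}\label{lem:max}
For every $W$, every Radon measure $\nu\ge0$ and every compact set $K$,
\[
\limsup_{\delta\to0}\frac{1}{\log(1/\delta)}\int_KM_{W,\delta}\nu\le d\,5^d\,\nu^s(K).
\]
\end{lemma}

\begin{proof}
Fix $\eps>0$ and write $\nu=f\vol+\nu^s$.
Choose a bounded open set $U\supseteq K$ with $\nu^s(U)\le\nu^s(K)+\eps$, and then $k$ with $\int_U(f-k)_+\le\eps$.
We have
\[
\nu\le k\vol+\nu|_{E\setminus U}+\sigma,
\qquad
\sigma=\big(\nu^s+(f-k)_+\vol\big)|_U,
\]
and $\sigma(E)\le\nu^s(K)+2\eps$.
The maximal functions $M_{W,\delta}$ of the first two terms are bounded on $K$ uniformly in $\delta$.
For the second term, this is because $\dist(K,E\setminus U)>0$ and $r\le1$.

A linear change of variables in the maximal inequality gives $\vol\{M_{W,\delta}\sigma>\lambda\}\le5^d\sigma(E)/\lambda$, as the factors $\det W$ cancel.
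Also, $M_{W,\delta}\sigma\le a\delta^{-d}$ for some $a\ge1$ independent of $\delta$.
Therefore
\[
\int_KM_{W,\delta}\sigma\le\vol(K)+\int_1^{a\delta^{-d}}\frac{5^d\sigma(E)}{\lambda}\,d\lambda
=\vol(K)+5^d\sigma(E)\log(a\delta^{-d}).
\]
Divide by $\log(1/\delta)$, let $\delta\to0$, and then let $\eps\to0$.
\end{proof}

We now enlarge the set of solutions.
For $\delta\ge0$, let $D_\delta(z)=\conv\partial H(B(z,\delta))\subseteq\X$.
A \emph{$\delta$-solution} is a Lipschitz curve such that
\[
\dot z(t)\in\conv V\big(D_\delta(z(t))\big)\qquad\text{for a.e.\ }t.
\]
Such curves have speed at most $b$.
Every solution of \eqref{eq:reduced} is a $0$-solution, every $0$-solution is a $\delta$-solution, and $0$-solutions exist from every point by Appendix~\ref{app:tools}.

For $\delta>0$, let $H^\delta$ be the convolution of $H$ with a smooth probability density supported in $B(0,\delta)$.
Then $\nabla H^\delta(z)\in D_\delta(z)$.
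Let $\Phi^\delta$ be the flow of the smooth bounded field $V\circ\nabla H^\delta$.
The matrix $\nabla^2H^\delta$ is symmetric and block diagonal, and the diagonal blocks of $DV$ are skew-symmetric by \eqref{eq:N}.
So the divergence $\tr\big(DV(\nabla H^\delta)\,\nabla^2H^\delta\big)$ vanishes, and $\Phi^\delta$ preserves volume by Liouville's formula.

\begin{proposition}\label{prop:key}
Fix $R,T>0$ and $\theta\in(0,1)$.
Let $e_\delta(z_0)$ be the supremum of $|z(t)-\Phi^\delta_t(z_0)|$ over $t\in[0,T]$ and over all $\delta$-solutions with $z(0)=z_0$.
Then the outer measure of $\{z_0\in B(0,R):e_\delta(z_0)>\delta^\theta\}$ tends to $0$ as $\delta\to0$.
\end{proposition}

\begin{proof}
All the curves involved stay in $\Omega=B(0,R+bT)$.
Let $\ell$ be a Lipschitz constant for $V$ on $\X+B(0,\operatorname{diam}\X)$.
Fix $\Lambda>1$, which will be sent to infinity after $\delta\to0$.

\smallskip
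\emph{Step 1: a norm adapted to the singularities.}
By Alberti's theorem, $S=\xi\xi^\top$ at $\mu^s$-almost every point.
Since $H=\sum_iH_i$, the matrix $S$ is block diagonal, so $\xi$ lies in a single block $E_i$.
Choose finitely many unit vectors $\xi_1,\dots,\xi_n\in\bigcup_iE_i$ such that every unit vector $\xi\in\bigcup_iE_i$ satisfies $\ip{\xi}{\xi_k}^2\ge1-\Lambda^{-2}$ for some $k$.
By inner regularity, there are pairwise disjoint compact sets $K_1,\dots,K_n\subseteq\Omega$, with union $K$, such that
\begin{equation}\label{eq:pieces}
\ip{S\xi_k}{\xi_k}\ge1-\Lambda^{-2}\ \text{ on }K_k,
\qquad
\mu^s(\Omega\setminus K)\le\Lambda^{-2}.
\end{equation}
Choose $\eps>0$ so that the closed $2\eps$-neighborhoods of the $K_k$ are disjoint.
With the convention $\dist(z,\varnothing)=\infty$, the compact sets
\[
\Omega_k=\{z\in\Omega:\dist(z,K_k)\le\eps\}\quad(k\ge1),
\qquad
\Omega_0=\{z\in\Omega:\dist(z,K)\ge\eps\}
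\]
cover $\Omega$.
For $k\ge1$, let $\chi_k\colon E\to[0,1]$ be smooth, equal to $1$ on $\Omega_k$, and supported within distance $2\eps$ of $K_k$.
Define
\[
W(z)=I+(\Lambda-1)\sum_{k=1}^n\chi_k(z)\,\xi_k\xi_k^\top,
\qquad
W_k=I+(\Lambda-1)\xi_k\xi_k^\top,
\qquad
W_0=I.
\]
Then $I\preceq W(z)\preceq\Lambda I$ everywhere, and $W(z)=W_k$ on $\Omega_k$ for $k\ge1$.
In particular,
\begin{equation}\label{eq:norms}
|W_kw|\le|W(z)w|\qquad\text{for all }k\ge0,\ z\in\Omega_k,\ w\in E.
\end{equation}

Put $\mu_k=\mu_{W_k}$, so that $\mu_0=\mu$.
For $k\ge1$, the density of $\mu_k$ with respect to $\mu$ is $1-(1-\Lambda^{-2})\ip{S\xi_k}{\xi_k}$.
It is at most $1$ everywhere, and at most $2\Lambda^{-2}$ on $K_k$.
The sets $\Omega_k\setminus K_k$, $k\ge1$, are disjoint subsets of $\Omega\setminus K$, and $\Omega_0\subseteq\Omega\setminus K$.
Hence \eqref{eq:pieces} gives
\begin{equation}\label{eq:mass}
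\sum_{k=0}^n\mu_k^s(\Omega_k)\le2\Lambda^{-2}\big(\mu^s(\Omega)+1\big).
\end{equation}

\smallskip
\emph{Step 2: the payoff field costs only one factor of $\Lambda$.}
We claim that, for all $k\ge0$, $z\in\Omega_k$ and $x,x'\in\X$,
\begin{equation}\label{eq:field}
|W(z)(V(x')-V(x))|\le2\ell\Lambda\,|W_k^{-1}(x'-x)|.
\end{equation}
This is clear for $k=0$.
For $k\ge1$, write $x'-x=s\xi_k+\eta$ with $\eta\perp\xi_k$.
Since $\xi_k$ lies in one block, \eqref{eq:N} gives
\[
|\ip{V(x')-V(x)}{\xi_k}|=|\ip{V(x')-V(x+s\xi_k)}{\xi_k}|\le\ell|\eta|.
\]
The left side of \eqref{eq:field} is therefore at most $\ell|x'-x|+\ell\Lambda|\eta|$.
Both $|x'-x|/\Lambda$ and $|\eta|$ are at most $|s\xi_k/\Lambda+\eta|=|W_k^{-1}(x'-x)|$, which proves the claim.

\smallskip
\emph{Step 3: a growth bound that depends only on the smooth trajectory.}
Let $z$ be a $\delta$-solution starting at $z_0\in B(0,R)$, let $Z(t)=\Phi^\delta_t(z_0)$, and consider the Lipschitz function
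\[
\rho(t)=\Lambda\delta+|W(Z(t))(z(t)-Z(t))|.
\]
Fix a time at which $z$ and $\rho$ are differentiable and the inclusion for $\dot z$ holds, and choose $k$ with $Z\in\Omega_k$.
By \eqref{eq:norms}, both $B(z,\delta)$ and $B(Z,\delta)$ lie in $B_{W_k}(Z,\rho)$.
Thus $\dot z-\dot Z$ is a convex combination of vectors $V(x')-V(x)$ with $x,x'\in\conv\partial H(B_{W_k}(Z,\rho))$.

If $4\rho\le1$, then \eqref{eq:field}, Lemma~\ref{lem:osc} and $4\rho\ge\delta$ give
\[
|W(Z)(\dot z-\dot Z)|\le2^{d+5}\ell\Lambda\,\rho\,M_{W_k,\delta}\mu_k(Z).
\]
If $4\rho>1$, the left side is at most $2b\Lambda\le8b\Lambda\rho$.
The variation of $W(Z(t))$ contributes at most $b\operatorname{Lip}(W)|z-Z|\le b\operatorname{Lip}(W)\rho$ to $\dot\rho$.
Altogether, $\dot\rho\le g_\delta(Z)\rho$ almost everywhere, where
\[
g_\delta=8b\Lambda+b\operatorname{Lip}(W)+2^{d+5}\ell\Lambda\sum_{k=0}^n\mathbf 1_{\Omega_k}M_{W_k,\delta}\mu_k.
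\]
Since $\rho(0)=\Lambda\delta$ and $|z-Z|\le\rho$, we obtain
\begin{equation}\label{eq:gronwall}
e_\delta(z_0)\le\Lambda\delta\exp\Theta_\delta(z_0),
\qquad
\Theta_\delta(z_0)=\int_0^Tg_\delta(\Phi^\delta_t(z_0))\,dt.
\end{equation}
The function $\Theta_\delta$ is Borel and does not depend on the chosen $\delta$-solution.

\smallskip
\emph{Step 4: averaging over initial scores.}
As $\Phi^\delta$ preserves volume, $\int_{B(0,R)}\Theta_\delta\le T\int_\Omega g_\delta$.
The objects built in Step~1 do not depend on $\delta$, so Lemma~\ref{lem:max} and \eqref{eq:mass} yield
\[
\limsup_{\delta\to0}\frac{1}{\log(1/\delta)}\int_{B(0,R)}\Theta_\delta\le\frac{C}{\Lambda},
\qquad
C=2^{d+6}d\,5^d\,\ell\,T\big(\mu^s(\Omega)+1\big).
\]
By \eqref{eq:gronwall}, $e_\delta(z_0)>\delta^\theta$ forces $\Theta_\delta(z_0)>(1-\theta)\log(1/\delta)-\log\Lambda$.
By Markov's inequality, the outer measure in the statement has upper limit at most $C/((1-\theta)\Lambda)$.
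Since $C$ does not depend on $\Lambda$, letting $\Lambda\to\infty$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
Apply Proposition~\ref{prop:key} with $R=T=j$ and $\theta=1/2$.
Choose $\delta_j\downarrow0$ so that the $j$th exceptional set lies in a Borel set of measure at most $2^{-j}$.
By the Borel--Cantelli lemma, for $z_0$ in a Borel set of full measure, every $0$-solution from $z_0$ is within $\delta_j^{1/2}$ of $\Phi^{\delta_j}_t(z_0)$ on $[0,j]$ for all large $j$.
The $0$-solution from such a point is therefore unique.
It equals $\Phi_t(z_0):=\lim_j\Phi^{\delta_j}_t(z_0)$, which is jointly Borel.

For continuous, compactly supported $\varphi$, we have $\int\varphi\circ\Phi^{\delta_j}_t=\int\varphi$.
The integrands are uniformly bounded and, since speeds are at most $b$, they are supported in a fixed ball.
Dominated convergence gives $\int\varphi\circ\Phi_t=\int\varphi$, which proves~(b).

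Let $\mathcal Z$ be the Borel null set where $H$ is not differentiable.
By~(b) and Fubini's theorem, almost every $z_0$ satisfies $\Phi_t(z_0)\notin\mathcal Z$ for $t=0$ and for almost every $t$.
Off $\mathcal Z$ we have $Q=D_0=\{\nabla H\}$.
Hence any selection $x(t)\in Q(\Phi_t(z_0))$ is Lebesgue measurable and gives a solution of \eqref{eq:reduced}.
Conversely, every solution of \eqref{eq:reduced} is a $0$-solution.
This proves~(a).

For~(c), the piecewise linear interpolation of any run of the algorithm is a $\delta$-solution with $\delta=b\gamma$, and so is $t\mapsto\Phi_t(z_0)$.
Their distance on $[0,T]$ is thus at most $2e_{b\gamma}(z_0)$.
Apply Proposition~\ref{prop:key} with an exponent $\theta'\in(\theta,1)$, and note that $2(b\gamma)^{\theta'}\le\gamma^\theta$ for small $\gamma$.
\end{proof}

We turn to games with no interior equilibrium, working in the original coordinates $(y,x)$.

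\begin{proof}[Proof of Theorem~\ref{thm:boundary}]
Let $p$ be the equilibrium given by Lemma~\ref{lem:strict}, and put $\kappa_{i\beta}=u_i(p)-v_{i\beta}(p)$.
These numbers are nonnegative, and they are positive for nonessential $\beta$.
Write $h=\sum_ih_i$ and $h^*=\sum_ih_i^*$.

(a) By \eqref{eq:chain} and \eqref{eq:skew},
\[
\frac{d}{dt}\big[h^*(y)-\ip{y}{p}\big]=\ip{v(x)}{x-p}=\ip{v(p)}{x-p}=-\sum_{i,\beta}\kappa_{i\beta}x_{i\beta}.
\]
The bracket is at least $-h(p)>-\infty$, which proves integrability.

Now let $h$ be continuous and strictly convex, and take $x=Q(y)$ and $x'=Q(y')$.
Comparing each maximizer with the midpoint and adding gives
\[
h(x)+h(x')-2h\big(\tfrac{x+x'}{2}\big)\le\tfrac12\ip{y-y'}{x-x'}.
\]
By compactness, the left side is bounded away from $0$ when $|x-x'|$ is.
So $Q$ is uniformly continuous, and hence so is $x(t)$.
An integrable, uniformly continuous function tends to $0$ at infinity.

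(b) Let $\bar x(t)=t^{-1}\int_0^tx$, so that $y(t)=y(0)+tA\bar x(t)$.
By \eqref{eq:chain}, $h^*(y(t))=h^*(y(0))+\bar ut$.
Since $h$ is bounded, it follows that
\[
\max_{q\in\X}\ip{A\bar x(t)}{q}\le\bar u+O(1/t).
\]
Every limit point of $\bar x(t)$ is therefore an equilibrium, so $\bar x(t)\to p$.
For $\alpha\in\supp p_i$ and $\beta\notin\supp p_i$, we get $y_{i\alpha}(t)-y_{i\beta}(t)=\kappa_{i\beta}t+o(t)\to\infty$.
Once this difference exceeds $\sqrt2\operatorname{Lip}(h_i)$, moving mass from $\beta$ to $\alpha$ strictly increases the objective defining $Q_i$.
Thus $x(t)$ lies in the face $\X'$ spanned by $\supp p$ for all $t$ beyond some $\tau$.

If $\X'$ is a point, there is nothing more to prove.
Otherwise, let $P$ be the orthogonal projection of $E$ onto $\operatorname{span}(\X'-\X')$.
For $t\ge\tau$, the pair $(Pz(t),x(t))$ solves the reduced dynamics of the game restricted to $\X'$, with the restricted regularizers.
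That game has the interior equilibrium $p$.
By Theorem~\ref{thm:main}, its nonrecurrent scores lie in a Borel null set $\mathcal Z'$, and $P^{-1}\mathcal Z'$ is null in $E$.
By Theorem~\ref{thm:flow}(b) and Fubini's theorem, almost every $z_0$ satisfies $P\Phi_s(z_0)\notin\mathcal Z'$ for almost every $s$.
For every such $s\ge\tau$, the restricted solution starting at time $s$ is recurrent, as claimed.
\end{proof}

\section{Auxiliary results}

\begin{lemma}\label{lem:chain}
Let $f$ be a finite convex function and $w(t)$ a Lipschitz curve.
Then $f\circ w$ is locally Lipschitz and, for almost every $t$, we have $(f\circ w)'(t)=\ip{x}{\dot w(t)}$ for all $x\in\partial f(w(t))$.
\end{lemma}

\begin{proof}
Finite convex functions are locally Lipschitz.
Take $t>0$ at which $w$ and $f\circ w$ are differentiable.
The function $s\mapsto f(w(s))-\ip{x}{w(s)}$ is minimized at $s=t$, so its derivative vanishes there.
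\end{proof}

\begin{lemma}\label{lem:coercive}
For every compact subset $K$ of the interior of $\X$, there are $r>0$ and $c\in\R$ such that $H(z)-\ip{z}{q}\ge r|z|-c$ for all $z\in E$ and $q\in K$.
The same holds for each $H_i$ and $\X_i$.
\end{lemma}

\begin{proof}
The conjugate $H^*$ is convex and at most $\sum_ih_i$.
It is thus finite on $\prod_i\conv\dom h_i$.
This convex set has closure $\X$, so it contains the interior of $\X$, where $H^*$ is therefore continuous.
Choose $r>0$ so that $K+B(0,r)$ lies in this interior, and let $c$ be the maximum of $H^*$ on $K+B(0,r)$.
For $z\ne0$, Fenchel's inequality gives $H(z)\ge\ip{z}{q+rz/|z|}-c$, and the case $z=0$ follows by continuity.
The proof for a single player is identical.
\end{proof}

\begin{lemma}\label{lem:strict}
Every constant-sum polymatrix game has an equilibrium $p$ with $v_{i\beta}(p)<u_i(p)$ for every nonessential action $\beta\in\A_i$ of every player $i$.
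\end{lemma}

\begin{proof}
The function $g(x,x')=\ip{v(x')}{x-x'}=\ip{Ax'}{x}-\bar u$ is affine in each argument, and it is antisymmetric by \eqref{eq:skew}.
Consider the symmetric zero-sum matrix game whose pure strategies are the action profiles and whose payoff is $g$.
Its value is $0$, and its expected payoff depends only on the marginals of the two mixed strategies.
A mixed strategy is thus optimal exactly when its marginals form a Nash equilibrium of the original game.

Strict complementarity for matrix games \cite{BKS} (see also \cite[Lemma~C.3]{MPP}) provides an optimal strategy against which every pure strategy unused by all optimal strategies earns less than the value.
Let $p$ be its profile of marginals.
Given a nonessential $\beta\in\A_i$, take a profile $\alpha$ with $\alpha_i=\beta$ and $\alpha_j\in\supp p_j$ for $j\ne i$.
No optimal strategy uses $\alpha$, so $0>g(\alpha,p)=v_{i\beta}(p)-u_i(p)$.
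\end{proof}

\end{document}
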